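# Sharp Bias Bounds for Reweighted Principal Component Vectors

Claude

*Autonomous unpublished manuscript*

Many robust principal component vectors are eigenvectors of a weighted covariance matrix whose weights depend on the vector itself. We study their bias under $\varepsilon$-contamination of a $p$-variate normal distribution with known center. For each of three classes of nonnegative weights, we construct one contamination at which no weight function has any solution near the true direction, and we give a matching upper bound.

Let the covariance matrix be $I+\delta\gamma_1\gamma_1^T$ with $0<\delta\le1$, and put $\tau=\varepsilon/\{(1-\varepsilon)\delta\}$. As $p\to\infty$, the least attainable worst-case squared sine of the error is asymptotic to $p\tau$ for non-increasing functions of the residual, and to $2\sqrt{\pi p}\,\tau$ for arbitrary functions of the residual, provided these quantities are at most $1/2$. For arbitrary functions of the squared score and the residual, it is of order $\min\{1,\tau,p\tau^2\}$ in every dimension. The first two results are proved for general covariance matrices, and we also find the corresponding highest breakdown points asymptotically.

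AMS classifications: 62H25, 62F35.

Key words and phrases: breakdown point; iterative reweighting; maximum bias; minimax bias; principal component analysis.

## 1. INTRODUCTION

A common way of protecting principal component analysis (PCA) against outliers is to give small weights to observations far from the fitted line. Xu and Yuille [19] introduced such a rule in neural computation, and Higuchi and Eguchi [6] obtained its influence function.

Kamiya and Eguchi [7] embedded this rule in the class of $\rho$-estimators, which minimize

$$L_G(\gamma,\mu)=E_G[\rho\{z(\gamma,x-\mu)\}],\qquad z(\gamma,x)=\|x\|^2-(\gamma^Tx)^2, \tag{1}$$

over $\mu$ and unit vectors $\gamma$, with $\rho$ non-decreasing and concave. (We drop their factor $1/2$ in $z$.) The minimizer is an eigenvector of the covariance matrix weighted by $\psi(z)$, $\psi=\rho'$, and concavity makes their reweighting algorithm a descent method. They bounded the influence of an outlier whose first principal component score is held fixed, and argued that the residual is a better basis for weighting than the Mahalanobis distance. Their analysis leaves open how much protection the best weight function gives against a positive fraction of outliers.

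The closest results known to us concern one-dimensional residuals. Martin, Yohai and Zamar [14] and Yohai and Zamar [20] found the minimax bias of residual-based regression estimators. Zamar [21] found the minimax-bias $M$-estimator and the highest breakdown point of $M$-estimators in orthogonal regression, which is our problem when $p=2$. In these works the estimator is determined by a global comparison of fits. Lower bounds of order $\varepsilon\sqrt p$ are known for locally linear estimators and for $M$-estimators of location (He and Simpson [5], Mathieu [15]). For PCA, Han, Kim and Jung [4] gave an upper bound of order $p\varepsilon$ on the bias of winsorized PCA, and Lerman, Li, Maunu and Zhang [9] gave conditions under which reweighting recovers a subspace that contains the inliers exactly.

We determine the limits of reweighting itself. The lower bounds hold for **every solution of the eigenvector equation and every weight function in a class, at one and the same contaminated distribution**. They cannot be escaped by tuning the weights to that distribution, by a good starting value, or by choosing among the solutions with knowledge of the truth.

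For $N_p(0,I+\delta\gamma_1\gamma_1^T)$ with $0<\delta\le1$ and known center, the results are as follows, with $\tau=\varepsilon/\{(1-\varepsilon)\delta\}$.

| Nonnegative weight | Least worst-case squared sine | Range |
|---|---|---|
| non-increasing function of $z$ | $\{1+o(1)\}\,p\tau$ | $p\to\infty$, $p\tau\le1/2$ |
| any function of $z$ | $\{1+o(1)\}\,2\sqrt{\pi p}\,\tau$ | $p\to\infty$, $2\sqrt{\pi p}\,\tau\le 1/2$ |
| any function of $(\gamma^Tx)^2$ and $z$ | order $\min\{1,\tau,p\tau^2\}$ | all $p\ge2$ and $\varepsilon$ |

Without any restriction on the estimator, the order is $\tau^2$ for small $\tau$ (Chen, Gao and Ren [2]). Thus concavity of $\rho$ costs a factor of order $\sqrt p$, ignoring the score costs at least another such factor, and even the largest class is not optimal.

Section 2 defines the three classes, and Section 3 collects some lemmas. The main theorems are in Sections 4 and 5. Section 6 treats unknown location and breakdown. Section 7 discusses elliptical distributions and other estimators, and Section 8 gives numerical values. The longer proofs are in the Appendix.

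## 2. THREE CLASSES OF WEIGHTS

Let $P=N_p(0,\Sigma)$, $p\ge2$, where $\Sigma$ has eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_p>0$ and orthonormal eigenvectors $\gamma_1,\dots,\gamma_p$. For $0<\varepsilon<1$, put

$$\delta=\lambda_1-\lambda_2,\qquad \tau=\frac{\varepsilon}{(1-\varepsilon)\delta},\qquad T=\sum_{j\ge2}\lambda_j,\qquad V=\Big(\sum_{j\ge2}\lambda_j^2\Big)^{1/2}.$$

We consider the distributions

$$G=(1-\varepsilon)P+\varepsilon H=(1-\varepsilon)(P+\tau\delta H),$$

where $H$ always has finite second moments.

For a unit vector $\gamma$, let $\angle\gamma\in[0,\pi/2]$ be the angle between the axes of $\gamma$ and $\gamma_1$. Write

$$a=\gamma^Tx,\qquad b=x-a\gamma,\qquad z=\|b\|^2.$$

A *weight* is a Borel function $w(a^2,z)\ge0$ that is not zero almost everywhere. Put $g_F(\gamma)=E_F[w(a^2,z)\,ab]$. We call $\gamma$ a *solution* for $w$ at $G$ if this expectation converges absolutely for $F=G$ and

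$$g_G(\gamma)=0. \tag{2}$$

When $E_G[w\,xx^T]$ exists, (2) says that $\gamma$ is an eigenvector of it, not necessarily the leading one. Our classes are the following.

- $\mathcal W_1$: weights $w=\psi(z)$ with $\psi$ non-increasing on $(0,\infty)$. These include the weights of [7, 9, 19].
- $\mathcal W_2$: all weights $w=\psi(z)$. These include the weights arising from smooth $M$-scales of the residuals (Maronna [13]).
- $\mathcal W_3$: all weights. These include the weights of spherical PCA [11], winsorized PCA [4], $L_1$-PCA [8], and projection pursuit [10] with a smooth $M$-scale.

Define

$$B_k(\varepsilon)=\sup_H\ \inf\{\sin^2\angle\gamma:\ \gamma\text{ is a solution at }G\text{ for some }w\in\mathcal W_k\}.$$

Here the weight and the solution are chosen after $H$. Hence $B_k$ is a lower bound on the maximum squared sine of every functional that satisfies (2) with a weight in $\mathcal W_k$, even when the weight depends on $G$ and $\gamma$.

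Our upper bounds will be attained by global minimizers of fixed losses. In (1) we always take $\rho(z)=\int_0^z\psi$ with $\psi$ a bounded weight.

## 3. BASIC FACTS

Let $\mathcal E$ be the plane spanned by $\gamma_1$ and $\gamma_2$, and put

$$\gamma(t)=\gamma_1\cos t+\gamma_2\sin t,\qquad u(t)=-\gamma_1\sin t+\gamma_2\cos t.$$

Let $y\sim N_p(0,I)$ and $Z=\sum_{j\ge2}\lambda_jy_j^2$. For $\psi\in\mathcal W_2$, define

$$D(t)=E[y_2^2\,\psi(Z+\delta y_2^2\sin^2t)]>0.$$

Formulas for $g_F$ are asserted whenever $g_F$ converges absolutely, with the convention $0\cdot\infty=0$.

**Lemma 3.1.** *For $\psi\in\mathcal W_2$, we have $u(t)^Tg_P\{\gamma(t)\}=-\delta\sin t\cos t\,D(t)$. For $\psi\in\mathcal W_1$, we also have $D(t)\le E[Z\psi(Z)]/T$.*

*Proof.* At $\gamma=\gamma(t)$, the principal axes of $b$ are $u=u(t),\gamma_3,\dots,\gamma_p$, with variances $\nu=\lambda_2+\delta\sin^2t,\lambda_3,\dots,\lambda_p$. Moreover, $E(a\mid b)=-\delta\sin t\cos t\,u^Tb/\nu$. This gives the first assertion.

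Let $Z'$ be $Z$ with $y_2$ and $y_j$ interchanged, where $j\ge3$. Then $Z-Z'=(\lambda_2-\lambda_j)(y_2^2-y_j^2)$. For non-increasing $\psi$, therefore,

$$\psi(Z)y_2^2+\psi(Z')y_j^2\le\psi(Z)y_j^2+\psi(Z')y_2^2 .$$

Hence $D(t)\le D(0)\le E[\psi(Z)y_j^2]$ for every $j\ge2$. Multiply by $\lambda_j$ and sum. ∎

To exclude solutions outside $\mathcal E$, let $\Pi$ be the orthogonal projection onto $\mathcal E$ and put $d=\Pi\gamma-\|\Pi\gamma\|^2\gamma$. Then

$$d^T\gamma=0,\qquad d^Tv=(1-\|\Pi\gamma\|^2)\,\gamma^Tv\quad\text{for }v\in\mathcal E. \tag{3}$$

**Lemma 3.2.** *If $H$ is concentrated on $\mathcal E$ and $\psi\in\mathcal W_2$, then every solution with $\angle\gamma<\pi/2$ lies in $\mathcal E$.*

*Proof.* Let $\gamma\notin\mathcal E$ and $\angle\gamma<\pi/2$. By (3), $d^Tg_H(\gamma)\ge0$. We show that $d^Tg_P(\gamma)>0$.

Let $e_i$ be orthonormal principal axes of $b$ in $\gamma^\perp$, with variances $\nu_i$, and let $c_i=\gamma^T\Sigma e_i$. Linearity of $E(a\mid b)$ and symmetry under sign changes give

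$$d^Tg_P(\gamma)=\sum_i (c_i\,e_i^T\Pi\gamma)\;E_P[\psi(z)(e_i^Tb)^2]/\nu_i .$$

The expectations here are positive. Since $(\Sigma-\nu_iI)e_i=c_i\gamma$ and $e_i^T(\Sigma-\nu_iI)e_i=0$,

$$c_i\,e_i^T\Pi\gamma=\sum_{j\le2}(\lambda_j-\nu_i)(\gamma_j^Te_i)^2=\sum_{j\ge3}(\nu_i-\lambda_j)(\gamma_j^Te_i)^2 .$$

The first sum is nonnegative if $\nu_i\le\lambda_2$, and the second is nonnegative otherwise. Finally,

$$\sum_ic_i\,e_i^T\Pi\gamma=d^T\Sigma\gamma=\sum_{j\le2<l}(\lambda_j-\lambda_l)(\gamma_j^T\gamma)^2(\gamma_l^T\gamma)^2>0.\qquad∎$$

These two lemmas reduce the construction to a one-dimensional problem.

**Proposition 3.1.** *Let $0<\theta<\phi<\pi/4$, and let $H$ be the law of $\pm\sqrt Y\gamma(\phi)$, with $Y>0$, $EY<\infty$ and an independent symmetric sign. Let $\psi\in\mathcal W_2$. Suppose that, for all $0\le t\le\theta$ and $\alpha=\phi-t$,*

$$\tau\sin2\alpha\;E[Y\psi(Y\sin^2\alpha)]>\sin2t\;D(t) \tag{4}$$

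*whenever the left-hand side is finite. Then $\psi$ has no solution with $\angle\gamma\le\theta$.*

*Proof.* By Lemma 3.2, we need only consider $\gamma(t)$ with $|t|\le\theta$. By Lemma 3.1, $u(t)^Tg_G\{\gamma(t)\}$ is $(1-\varepsilon)\delta/2$ times the difference between the two sides of (4). For $t<0$, this difference is positive because $0<\alpha<\pi/2$. ∎

The last lemma supplies upper bounds. Let $\kappa(\psi)$ be the infimum of $E\psi(Z+\Delta)$ over all random variables $\Delta\ge0$, possibly dependent on $Z$, with $E\Delta\le3\lambda_1$.

**Lemma 3.3.** *For bounded $\psi\in\mathcal W_2$ and all $\gamma,\mu$,*

$$L_P(\gamma,\mu)-L_P(\gamma_1,0)\ge\delta\,\kappa(\psi)\sin^2\angle\gamma .$$

*Consequently, every minimizer of (1), with $\mu$ either free or fixed at $0$, satisfies*

$$\kappa(\psi)\sin^2\angle\gamma\le\tau\rho(\infty). \tag{5}$$

*Proof.* By Anderson's theorem [1], translating a symmetric convex set cannot increase its probability under a centered normal law. Hence $L_P(\gamma,\mu)\ge L_P(\gamma,0)$.

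Let $\nu_2\ge\dots\ge\nu_p$ be the principal variances of $b$. Interlacing gives $\lambda_j\le\nu_j\le\lambda_1$, and

$$\delta\sin^2\angle\gamma\le\lambda_1-\gamma^T\Sigma\gamma=\sum_{j\ge2}(\nu_j-\lambda_j)\le\lambda_1.$$

With $Z^{(s)}=Z+s\sum_j(\nu_j-\lambda_j)y_j^2$, we have

$$L_P(\gamma,0)-L_P(\gamma_1,0)=\sum_{j\ge2}(\nu_j-\lambda_j)\int_0^1E[y_j^2\psi(Z^{(s)})]\,ds .$$

By the identity $E[\chi_1^2f(\chi_1^2)]=Ef(\chi^2_3)$, each integrand equals $E\psi(Z+\Delta)$ for some $\Delta\ge0$ with mean at most $\lambda_1+2\lambda_1$. This proves the first assertion. Comparing a minimizer with $(\gamma_1,0)$ and using $0\le L_H\le\rho(\infty)$ gives (5). ∎

## 4. WEIGHTS BASED ON THE RESIDUAL

We begin with the class of [7].

**Theorem 4.1.** (i) *Let $0<\theta<\pi/4$ and $\sin^2\theta<\tau T$. There is a symmetric $H$, concentrated on a line, such that no $\psi\in\mathcal W_1$ has a solution with $\angle\gamma\le\theta$. Thus, for all $p$, $\Sigma$ and $\varepsilon$,*

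$$B_1(\varepsilon)\ge\min\Big\{\frac12,\ \frac{\varepsilon}{1-\varepsilon}\,\frac{\lambda_2+\dots+\lambda_p}{\lambda_1-\lambda_2}\Big\}.$$

(ii) *As $T/\lambda_1\to\infty$, there is a choice of $\eta$, depending only on $\Sigma$, such that every minimizer for $\rho(z)=\min\{z,\eta\}$ satisfies $\sin^2\angle\gamma\le\{1+o(1)\}\tau T$, uniformly in $\varepsilon$ and $H$. Moreover, $B_1(\varepsilon)\sim\tau T$ uniformly over $\tau T\le1/2$.*

*Proof.* (i) Choose $\phi\in(\theta,\pi/4)$ with $\sin^2\phi\le\tau T$. Let $A$ be a random angle, independent of $Z$, with density

$$\frac{\sin\phi\cos\phi}{\tau T\cos^2s},\qquad \phi-\theta<s<\phi,$$

and with its remaining mass at $\phi$. The remaining mass is positive, since the density integrates to less than $\sin^2\phi/(\tau T)$. Put $Y=Z/\sin^2A$, which has finite mean.

Let $0\le t\le\theta$ and $\alpha=\phi-t$. On $\{A\ge\alpha\}$ we have $Y\sin^2\alpha\le Z$. Hence

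$$E[Y\psi(Y\sin^2\alpha)]\ge E[Z\psi(Z)]\;E[\sin^{-2}A;\,A\ge\alpha].$$

Because of the atom at $\phi$,

$$E[\sin^{-2}A;\,A\ge\alpha]>\frac{\sin2\phi}{\tau T}(\cot2\alpha-\cot2\phi)=\frac{\sin2t}{\tau T\sin2\alpha}.$$

Together with Lemma 3.1, this gives (4) for every $\psi\in\mathcal W_1$.

(ii) Take $\eta=(1+h)T$ and $\psi=1\{z<\eta\}$. By Markov's inequality,

$$\kappa(\psi)\ge1-\frac{\sqrt2\,V+3\lambda_1}{hT}.$$

Since $V^2\le\lambda_1T$, the bound follows from (5) if $h\to0$ slowly enough.

It remains to see that a minimizer $\gamma$ with $\mu$ fixed at $0$ is a solution. Since $\rho(z')\le\rho(z)+\psi(z)(z'-z)$, it also minimizes $E_G[\psi\{z(\gamma,x)\}z(\gamma',x)]$ over $\gamma'$. It is therefore a leading eigenvector of the weighted matrix. ∎

Thus the truncated loss, called $\rho_2$ in [7], is asymptotically the best member of that class. Its bias is still of order $\sqrt\varepsilon$, and it grows with the total residual variance. If the weight is allowed to reject unusually small residuals as well, $T$ is replaced by $2\sqrt\pi\,V$.

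**Theorem 4.2.** *For each $h\in(0,1)$ there is a constant $K$ such that the following statements hold for all $\varepsilon$ whenever $V/\lambda_1\ge K$.*

(i) *Let $0<\theta<\pi/4$ and $\sin^2\theta<(1-h)\,2\sqrt\pi\,\tau V$. There is a symmetric $H$, concentrated on a line, such that no $\psi\in\mathcal W_2$ has a solution with $\angle\gamma\le\theta$.*

(ii) *There is a normal density $\psi$, depending only on $T$, $V$ and $h$, for which every minimizer satisfies $\sin^2\angle\gamma\le(1+h)\,2\sqrt\pi\,\tau V$ for all $H$.*

*Hence $B_2(\varepsilon)\sim2\sqrt\pi\,\tau V$ as $V/\lambda_1\to\infty$, uniformly over $2\sqrt\pi\,\tau V\le1/2$.*

See the Appendix for the proof.

## 5. WEIGHTS BASED ON THE SCORE AND THE RESIDUAL

A weight that is invariant under joint orthogonal transformations of $x$ and $\gamma$, and under a change of the sign of $\gamma$, is a function of $(a^2,z)$. The next theorem covers all such weights.

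**Theorem 5.1.** *Let $\Sigma=I+\delta\gamma_1\gamma_1^T$ with $0<\delta\le1$. There are absolute constants $c,C>0$ such that the following statements hold for all $p\ge2$ and $\varepsilon$.*

(i) *There is a symmetric $H$ such that no $w\in\mathcal W_3$ has a solution with*

$$\angle\gamma\le c\min\{1,\sqrt\tau,\tau\sqrt p\}.$$

(ii) *Let $\ell(\gamma,x)=\{z(\gamma,x)/\|x\|^2\}^p$, with $\ell(\gamma,0)=0$. For every $H$, each minimizer of $E_G\ell(\gamma,x)$ is a solution for $w=pz^{p-1}/(a^2+z)^p$ and satisfies*

$$\sin^2\angle\gamma\le C\min\{\tau,p\tau^2\}.$$

*Hence $B_3(\varepsilon)$ lies between constant multiples of $\min\{1,\tau,p\tau^2\}$.*

The loss in (ii) has no tuning parameter, and the bound $C\tau$ is free of the dimension.

The proof, given in the Appendix, rests on the following identity. Let $Q_{m,v}$ be the distribution on the unit sphere with density proportional to $(v^Tx)^{2m}$. For $0\le l<m$ and $f\ge0$, put

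$$W_{m,l}(\alpha)=2m\binom{m-1}{l}\cos^{2l+1}\alpha\,\sin^{2m-2l-1}\alpha,$$

$$I_{m,l}(f)=Ef(S),\qquad S\sim\mathrm{Beta}\Big(l+\frac32,\ m-l+\frac{p-1}2\Big).$$

**Lemma 5.1.** *If $v=\gamma\cos\alpha+u\sin\alpha$, where $u\perp\gamma$ is a unit vector, then*

$$E_{Q_{m,v}}[f(a^2)\,ab]=\frac{1}{p+2m}\sum_{l=0}^{m-1}W_{m,l}(\alpha)\,I_{m,l}(f)\;u$$

*whenever the left-hand side converges absolutely.*

*Proof.* The components orthogonal to $u$ vanish by symmetry. For bounded $f$, the component along $u$ is

$$\frac{E[(y_1\cos\alpha+y_2\sin\alpha)^{2m}\,y_1y_2\,f(y_1^2/\|y\|^2)]}{(2m-1)!!\,(p+2m)}.$$

After expansion, only the monomials $y_1^{2l+2}y_2^{2m-2l}$ contribute. Weighting by such a monomial makes $y_1^2$ and $\|y\|^2-y_1^2$ independent $\chi^2_{2l+3}$ and $\chi^2_{p-1+2m-2l}$ variables. The resulting coefficient is

$$\binom{2m}{2l+1}\frac{(2l+1)!!\,(2m-2l-1)!!}{(2m-1)!!}=2m\binom{m-1}{l}.$$

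All terms have the same sign, so the identity extends to unbounded $f$ by truncation. ∎

## 6. UNKNOWN LOCATION AND BREAKDOWN

All our contaminated distributions are symmetric about $0$. A preliminary location functional that is equivariant under $x\mapsto-x$ therefore leaves the lower bounds unchanged. In [7], the location is instead updated together with $\gamma$. The fixed points of that algorithm obey the bound of Theorem 4.1(i) up to a factor of three.

**Theorem 6.1.** *Let $0<\theta<\pi/4$ and $\sin^2\theta<\tau T/3$. There is an $H$ such that, for every bounded $\psi\in\mathcal W_1$, no pair $(\gamma,\mu)$ with $\angle\gamma\le\theta$ has both of the following properties:*

- $E_G[\psi\{z(\gamma,x-\mu)\}(x-\mu)]=0$;
- *$\gamma$ is an eigenvector of $E_G[\psi\{z(\gamma,x-\mu)\}(x-\mu)(x-\mu)^T]$.*

For global minimizers, neither the factor of three nor the restriction $\theta<\pi/4$ is needed. For $k=1,2$, let $M_k(\varepsilon)$ be the infimum, over bounded $\psi\in\mathcal W_k$, of the supremum of $\sin^2\angle\gamma$ over all $H$ and all joint minimizers $(\gamma,\mu)$ of (1). The highest breakdown point in the class is $\varepsilon_k^*=\sup\{\varepsilon:M_k(\varepsilon)<1\}$.

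**Theorem 6.2.** *We always have $M_1(\varepsilon)\ge\min\{1,\tau T\}$, so that*

$$\varepsilon_1^*\le\frac{\lambda_1-\lambda_2}{\operatorname{tr}\Sigma-\lambda_2}.$$

*Furthermore, uniformly in $\varepsilon$,*

$$M_1(\varepsilon)\sim\min\{1,\tau T\},\qquad \varepsilon_1^*\sim\frac\delta T\qquad\text{as }T/\lambda_1\to\infty,$$

$$M_2(\varepsilon)\sim\min\{1,2\sqrt\pi\,\tau V\},\qquad \varepsilon_2^*\sim\frac{\delta}{2\sqrt\pi\,V}\qquad\text{as }V/\lambda_1\to\infty .$$

Both theorems are proved in the Appendix. In the model of Theorem 5.1, the two breakdown points are asymptotic to $\delta/p$ and $\delta/(2\sqrt{\pi p})$.

## 7. ELLIPTICAL CASE AND RELATION TO OTHER ESTIMATORS

Theorem 4.1(i) holds with the same constant when $P$ is the law of $\Sigma^{1/2}y$, where $y$ is spherically symmetric with a positive density and covariance matrix $I$. Indeed, its proof, including Lemmas 3.1 and 3.2, uses only the linearity of conditional expectations and the orthogonal invariance of $y$. We do not claim sharpness in this generality.

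The argument for residual weighting in [7] is that it retains observations whose direction is close to $\gamma_1$. The contamination in Theorem 4.1 exploits this very feature: when $\tau T$ is small, it lies on a line close to $\gamma_1$. As $\varepsilon\to0$ with $\Sigma$ fixed, every $\rho$-estimator has maximum bias at least of order $\sqrt\varepsilon$, whereas weighting by the norm can give order $\varepsilon$ [4]. In terms of maximum bias, therefore, the residual alone is not the best basis for weighting.

Theorem 5.1 includes weights based on the Mahalanobis distance for a working matrix $c_1I+c_2\gamma\gamma^T$. It does not include weights based on a full estimated scatter matrix (Maronna [12]), or filters that accumulate information from many directions (Diakonikolas, Kane, Pensia and Pittas [3]).

The results concern functionals, but they have a consequence for samples. Fix a bounded continuous weight from the relevant class, and sample from the distribution $G$ of Theorem 4.1(i), 4.2(i) or 5.1(i). The function $g_G$ is continuous and nonzero on the excluded compact set of directions. By the uniform strong law of large numbers [18], the sample version of (2) almost surely has no solution in that set for all large sample sizes.

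## 8. NUMERICAL ILLUSTRATION

The experiment in [7] uses $\Sigma=\operatorname{diag}(25,9,4,1,0.25,0.25,0.25)$ with five percent of outliers. Here $T=14.75$, $\delta=16$ and $\tau T\approx0.0485$. By Theorem 4.1, there is a five percent contamination at which no non-increasing weight has a solution within $12.7^\circ$ of $\gamma_1$. By Theorem 6.2, every $\rho$-estimator with jointly estimated location has maximum bias above $12.7^\circ$. The corresponding figure for all fixed points, from Theorem 6.1, is $7.3^\circ$.

For $p=101$ and $\Sigma=\operatorname{diag}(2,1,\dots,1)$, Theorem 6.2 shows that one percent of contamination suffices to break down every $\rho$-estimator.

## APPENDIX

Below, $C$ denotes an absolute constant whose value may change from line to line.

### Proof of Theorem 4.2

By the identity $E[\chi_1^2f(\chi_1^2)]=Ef(\chi^2_3)$, we have $D(t)=\int\psi q_t$, where $q_t$ is the density of

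$$Z_t=(\lambda_2+\delta\sin^2t)\chi_3^2+\sum_{j\ge3}\lambda_jy_j^2 ,$$

the summands being independent. Fix $h>0$ and put $q^*=(1+h)/(2\sqrt\pi\,V)$. We first show that, for $V/\lambda_1$ large enough,

$$q_t\le q^*,\qquad q_t(Te^s)\le q^*K_h(s),\qquad K_h(s)=1\{|s|\le h\}+he^{-2|s|}, \tag{6}$$

for all $t$ and $s$.

Consider any sum $\sum_i\nu_i\chi^2_{1,i}$ of independent terms with $0<\nu_i\le\Lambda$ and $\sum\nu_i^2\ge U^2$. By concavity of the logarithm, the modulus of its characteristic function at $r/U$ is at most

$$(1+r^2/N)^{-N},\qquad N=U^2/(4\Lambda^2).$$

This bound decreases to $e^{-r^2}$ as $N\to\infty$. By Fourier inversion, the density $q$ of the sum satisfies $q\le\{1+o(1)\}/(2\sqrt\pi\,U)$. For $N\ge2$, it is twice continuously differentiable with $|q''|\le C/U^3$. Since $q$ vanishes on the negative axis,

$$q(z)\le Cz^2/U^3. \tag{7}$$

Taking $(U,\Lambda)=(V,\lambda_1)$ proves the first inequality in (6).

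Next let $\xi=\pm1/V$, with $V\ge4\lambda_1$. Exponential tilting of $q_t$ by $e^{\xi z}$ replaces each coefficient $\nu_i$ by $\nu_i/(1-2\xi\nu_i)$. So (7) applies to the tilted density with $(U,\Lambda)=(V/2,2\lambda_1)$. Also,

$$\log Ee^{\xi(Z_t-T)}\le3\lambda_1|\xi|+2\xi^2(V^2+3\lambda_1^2)\le C .$$

It follows that $q_t(z)\le Cz^2V^{-3}e^{-|z-T|/V}$. Writing $J=T/V\ge V/\lambda_1$, we obtain

$$Vq_t(Te^s)\le CJ^2\exp(2s-J|e^s-1|).$$

As $J\to\infty$, the right-hand side is $o(1)e^{-2|s|}$ uniformly in $|s|>h$. This proves (6).

*Part (i).* Suppose that $\theta<\phi<\pi/4$ and

$$(1+6h)\,q^*\sin^2\phi<\tau. \tag{8}$$

For $0<\alpha\le\phi$, put

$$k(\alpha)=\tfrac12\sin(2\phi-2\alpha)\tan\alpha,\qquad s_\alpha=-\log\sin^2\alpha .$$

The function $k$ is log-concave, and hence unimodal. It satisfies

$$k(\alpha)\le\sin\phi\sin\alpha=e^{-(s_\alpha-s_\phi)/2}\sin^2\phi,\qquad \int_0^\phi k(\alpha)\,|ds_\alpha|=\int_0^\phi\sin(2\phi-2\alpha)\,d\alpha=\sin^2\phi .$$

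Define the positive function

$$F(s)=\sup_{\phi-\theta\le\alpha\le\phi}k(\alpha)K_h(s-s_\alpha).$$

We bound its integral by treating the two terms of $K_h$ separately.

For the first term, regard $k$ as a function of $s_\alpha$. Its superlevel sets are intervals, and the supremum lengthens each of them by at most $2h$. This term therefore contributes at most $(1+2h)\sin^2\phi$. The second term is at most $he^{-|s-s_\phi|/2}\sin^2\phi$, and contributes at most $4h\sin^2\phi$. By (8), we get $q^*\int F<\tau$.

Let $\log(Y/T)$ have density $F/\int F$. Then $EY<\infty$, because $F(s)=O(e^{-2s})$. For $0<t\le\theta$ and $\alpha=\phi-t$, a change of variable and (6) give

$$E[Y\psi(Y\sin^2\alpha)]=\frac{\int\psi(z)F\{\log(z/T)+s_\alpha\}\,dz}{\sin^2\alpha\int F}\ge\frac{k(\alpha)D(t)}{q^*\sin^2\alpha\int F}.$$

Since $k(\alpha)/\sin^2\alpha=\sin2t/\sin2\alpha$, inequality (4) follows. At $t=0$ it holds because $F>0$. Proposition 3.1 now proves (i) with $\{(1+h)(1+6h)\}^{-1}$ in place of $1-h$, which suffices because $h$ is arbitrary.

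*Part (ii).* Let $\psi$ be the density of $N(T,h^2V^2)$, so that $\rho(\infty)\le1$. Since $|\psi'|\le(hV)^{-2}$, we have

$$|\kappa(\psi)-E\psi(Z)|\le3\lambda_1/(hV)^2.$$

As $V/\lambda_1\to\infty$, Lyapunov's theorem shows that $(Z-T)/V$ converges in law to $N(0,2)$. Hence

$$V\kappa(\psi)\to\{2\pi(2+h^2)\}^{-1/2}.$$

Now apply (5), with $h$ arbitrarily small. A minimizer with $\mu$ fixed at $0$ is a solution, by differentiation under the expectation. This gives the upper bound on $B_2$. ∎

### Proof of Theorem 5.1

Put $\zeta=\delta/(1+\delta)\le1/2$. The density of $P$ with respect to $N_p(0,I)$ is $(1+\delta)^{-1/2}\exp\{\zeta(\gamma_1^Tx)^2/2\}$. Expanding the exponential gives

$$P=\sum_{k\ge0}\pi_k\,[k;k,\gamma_1],\qquad \pi_k=\frac{(2k-1)!!\,\zeta^k}{2^kk!\,\sqrt{1+\delta}} .$$

Here $[k;m,v]$ denotes the law with independent radius $R$ and direction, where $R^2\sim\chi^2_{p+2k}$ and the direction has law $Q_{m,v}$. We have $\pi_1\ge\delta/6$, and $\pi_k\le\delta\,2^{1-k}$ for $k\ge1$. The term $k=0$ contributes nothing to $g_P$.

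*Construction for part (i).* Let $0<\theta\le1/8$.

Each $W_{m,l}$ is a probability density on $(0,\pi/2)$, as a beta integral shows. It satisfies

$$-(\log W_{m,l})''=\frac{2l+1}{\cos^2\alpha}+\frac{2m-2l-1}{\sin^2\alpha}\ge2m .$$

Its maximum is therefore at least $\sqrt{m/\pi}$. The mode $\alpha^*$ is given by $\sin^2\alpha^*=(2m-2l-1)/(2m)$.

If $\alpha^*\le\pi/4$, then $[\alpha^*,\alpha^*+2\theta]\subset(0,\pi/3)$, and on this interval $-(\log W_{m,l})''\le10m$. If $\alpha^*>\pi/4$, the same bound holds on $[\alpha^*-2\theta,\alpha^*]$ by symmetry. Let $\phi_{m,l}$ be the midpoint of the interval in question. Then, for $|t|\le\theta$,

$$0<\phi_{m,l}-t<\pi/2,\qquad W_{m,l}(\phi_{m,l}-t)\ge\sqrt{m/\pi}\;e^{-20m\theta^2}. \tag{9}$$

Put $n=\min\{p,\lfloor(8\theta)^{-2}\rfloor\}$ and $m_k=\max\{k,n\}$ for $k\ge1$. Then

$$20m_k\theta^2\le5k/16,\qquad p+2m_k\le3(p+2k). \tag{10}$$

The law $\mathrm{Beta}(r,s)$ is a mixture of $\mathrm{Beta}(r+1,s)$ and $\mathrm{Beta}(r,s+1)$. Thus $I_{m,l}$ is a convex combination of $I_{m+1,l+1}$ and $I_{m+1,l}$. By iteration, there are numbers $c_{k,l}\ge0$, not depending on $f$, such that

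$$\sum_{i<k}I_{k,i}(f)=\sum_{l<m_k}c_{k,l}\,I_{m_k,l}(f),\qquad\sum_{l<m_k}c_{k,l}=k. \tag{11}$$

Define the symmetric measure

$$H_0=\frac{12\sqrt\pi\,\theta}{\sqrt n}\sum_{k\ge1}\pi_k\,k\,e^{5k/16}\sum_{l<m_k}c_{k,l}\;[k;m_k,\gamma(\phi_{m_k,l})].$$

Since $e^{5/16}<2$, it has finite second moments, and its total mass satisfies

$$|H_0|\le C\delta\theta/\sqrt n\le C\delta\max\{\theta/\sqrt p,\ \theta^2\}.$$

Take $\theta=c\min\{1,\sqrt\tau,\tau\sqrt p\}$, with $c$ so small that $|H_0|\le\tau\delta$, and put $H=H_0/|H_0|$. Then $G$ is proportional to $P+\beta H_0$ for some $\beta\ge1$.

*Absence of solutions.* Fix a weight $w$ and a vector $\gamma$ with $\angle\gamma\le\theta$ for which $g_G(\gamma)$ converges absolutely. By Fubini's theorem, we may condition on the index $k$ and the radius $R$. We then apply Lemma 5.1 with

$$f(s)=R^2\,w\{R^2s,R^2(1-s)\}.$$

For a set of radii of positive measure, $f$ is not zero almost everywhere, and then all $I_{m,l}(f)$ are positive.

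Suppose first that $\gamma\notin\mathcal E$. Every component of $G$ has an axis $v\in\mathcal E$. By Lemma 5.1, it contributes a nonnegative multiple of $(\gamma^Tv)\{v-(\gamma^Tv)\gamma\}$ to $g_G(\gamma)$. By (3), the inner product of this vector with $d$ is $(1-\|\Pi\gamma\|^2)(\gamma^Tv)^2\ge0$. The contribution of $[1;1,\gamma_1]$ is strictly positive, so $d^Tg_G(\gamma)>0$.

Now let $\gamma=\gamma(t)$ with $|t|\le\theta$, and consider components along $u(t)$. Since $|W_{k,i}(t)|\le2k\theta$, the $k$th term of $P$ contributes, given $R$, at least

$$-\pi_k\,\frac{2k\theta}{p+2k}\sum_{i<k}I_{k,i}(f).$$

For $H_0$, all terms in Lemma 5.1 are nonnegative by (9). From the component indexed by $(k,l)$, retain only the $l$th term. By (9), (10) and (11), the $k$th part of $H_0$ contributes, given $R$, at least

$$\pi_k\,\frac{4k\theta}{p+2k}\sum_{l<m_k}c_{k,l}I_{m_k,l}(f)=\pi_k\,\frac{4k\theta}{p+2k}\sum_{i<k}I_{k,i}(f).$$

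The radius has the same law in the two cases. Integrating over $R$ and summing over $k$, we obtain $u(t)^Tg_G\{\gamma(t)\}>0$. This proves (i).

*Part (ii).* The gradient of $\ell(\cdot,x)$ on the sphere is $-2w\,ab$, which is bounded. Hence every minimizer is a solution.

The value of $E_P\ell(\gamma,x)$ depends only on $t=\angle\gamma$. Apply Lemma 5.1 with $f(s)=p(1-s)^{p-1}$. For $0\le t\le\pi/2$ all terms have the same sign, and retaining only $k=1$ gives

$$\frac d{dt}E_P\ell\{\gamma(t),x\}\ge\frac{2\pi_1}{p+2}\,I_{1,0}(f)\sin2t .$$

The beta law defining $I_{1,0}$ has mean $3/(p+4)$. By Jensen's inequality,

$$I_{1,0}(f)\ge p\{1-3/(p+4)\}^{p-1}\ge pe^{-3}.$$

Therefore

$$E_P\ell(\gamma,x)-E_P\ell(\gamma_1,x)\ge\frac{\delta\sin^2t}{6e^3}.$$

On the other hand, $\ell(\gamma,x)=\sin^{2p}\alpha$, where $\alpha$ is the angle between the axes of $\gamma$ and $x$. The derivative of this function of $\alpha$ is at most $\sqrt{2p}$ in absolute value. Thus $|\ell(\gamma,x)-\ell(\gamma_1,x)|\le\min\{1,t\sqrt{2p}\}$. Comparing a minimizer with $\gamma_1$ gives

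$$\sin^2t\le6e^3\tau\min\{1,t\sqrt{2p}\}.$$

Since $t\le(\pi/2)\sin t$, assertion (ii) follows. ∎

### Proof of Theorem 6.1

Construct $\phi$ and $Y$ as in Theorem 4.1, with $\tau/3$ in place of $\tau$. Let $H$ be the law of $U\sqrt Y\gamma(\phi)$, where $U$ is independent of $Y$ and uniform on $[-1,1]$. For non-increasing $\psi$,

$$E[U^2Y\psi(U^2Y\sin^2\alpha)]\ge\tfrac13E[Y\psi(Y\sin^2\alpha)].$$

So (4) holds for $U^2Y$, and there is no solution with $\mu=0$ and $\angle\gamma\le\theta$. It remains to show that the location equation forces $\mu=0$ when $\angle\gamma\le\theta$.

Let $m=\mu-(\gamma^T\mu)\gamma$ and suppose that $m\ne0$. The distribution $G$ is a mixture of $P$ and of uniform laws on centered segments along $\gamma(\phi)$. Let $F$ be any of these laws. Under $F$, the variable $\|b-m\|^2$ has no atoms, because $\gamma\neq\pm\gamma(\phi)$. For $0<\eta<\infty$, put

$$J(s)=E_F(\eta-\|b-sm\|^2)_+ .$$

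This function is even. It is also log-concave, since marginals of log-concave functions are log-concave (Prékopa [16]). Hence

$$E_F[1\{\|b-m\|^2<\eta\}\,m^T(b-m)]=\tfrac12J'(1)\le0 .$$

For $F=P$ the inequality is strict. Otherwise $J$ would be constant on $[-1,1]$, which is impossible because $J$ is then positive, real analytic and vanishes at infinity. For $\eta=\infty$, the left-hand side is $-\|m\|^2$.

Outside a countable set, $\psi$ is a positive mixture of the functions $1\{z<\eta\}$, $0<\eta\le\infty$. Thus $E_G[\psi(\|b-m\|^2)\,m^T(b-m)]<0$, which contradicts the location equation. So $m=0$. The weight is then even in $x$, and the symmetry of $G$ gives $\mu=0$. ∎

### Proof of Theorem 6.2

The upper bounds follow from (5) as in Theorems 4.1(ii) and 4.2(ii), since Lemma 3.3 allows $\mu$ to be free. For the lower bounds, we adapt the remote contamination used in [14, 21].

Joint minimizers exist. Indeed, we may take $\mu\perp\gamma$; then $L_G$ is continuous, is less than $\rho(\infty)$ everywhere, and tends to $\rho(\infty)$ as $\|\mu\|\to\infty$.

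For $\psi\in\mathcal W_1$, Lemma 3.1 and the inequality $z\psi(z)\le\rho(z)$ give $D(t)\le r\rho(\infty)$ with $r=1/T$. For $\psi\in\mathcal W_2$ and large $V/\lambda_1$, (6) gives the same bound with $r=q^*$. Let $0<\theta<\phi<\pi/2$ with $r\sin^2\phi<\tau$. Then

$$L_P\{\gamma(\phi),0\}-L_P(\gamma_1,0)=\delta\int_0^\phi D(t)\sin2t\,dt<\tau\delta\rho(\infty). \tag{12}$$

This also holds when $\rho(\infty)=\infty$, because $\psi$ is bounded.

Let $H$ be uniform on the segment joining $\pm R\gamma(\phi)$. Then $L_G\{\gamma(\phi),0\}=(1-\varepsilon)L_P\{\gamma(\phi),0\}$. For $\angle\gamma\le\theta$, every $\mu$ and every $\eta>0$,

$$H\{z(\gamma,x-\mu)\le\eta\}\le\frac{\sqrt\eta}{R\sin(\phi-\theta)}.$$

Together with Lemma 3.3, this yields

$$\liminf_{R\to\infty}\ \inf_{\angle\gamma\le\theta,\ \mu}L_G(\gamma,\mu)\ge(1-\varepsilon)\{L_P(\gamma_1,0)+\tau\delta\rho(\infty)\}.$$

By (12), every minimizer has $\angle\gamma>\theta$ when $R$ is large. Hence $M_k(\varepsilon)\ge\min\{1,\tau/r\}$.

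The statements on $\varepsilon_k^*$ follow by solving for $\varepsilon$, since $\delta/T$ and $\delta/V$ tend to zero in the respective limits. ∎
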